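# Short proofs for the membership functions of linear tree classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bioch, Carsouw and Potharst showed that the regions of a linear tree classifier cannot be represented by linear or quadratic membership functions, but that suitable subregions can be represented by explicit linear ones. We prove the first result by inspecting a single point, and the second by growing the tree while maintaining one inequality. We also consider the variant of the first result in which ties are allowed on decision boundaries. That variant is false without a further hypothesis, and we prove corrected versions of it.

**Keywords and phrases:** linear tree classifiers, membership functions, Park's mapping, initialisation of neural nets.

## 1 Introduction

A linear tree classifier (LTC) cuts the input space into convex regions, one for each leaf. Sethi [Set90] turned such a tree into a neural net with two hidden layers. To manage with one hidden layer, Park [Par94] proposed to give each leaf a linear *membership function* that exceeds all the others on the region of that leaf.

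The main theorem of Bioch, Carsouw and Potharst [BCP95, §3, Theorem 1] says that this is impossible once the tree has two non-parallel decision boundaries. They extend it to quadratic functions [BCP95, §3, Theorem 2]. They also prove a positive counterpart [BCP95, §4]: Park's functions, with an explicit parameter $\rho$, do work at the points whose distances to the boundaries lie between two positive constants. Their negative results come from comparing three regions, with an appeal to the Nullstellensatz in the quadratic case. Their positive result comes from comparing two path sums, extracting a system of inequalities for the weights, and solving a recurrence.

There is related work on both sides. Regions represented by linear functions form a power diagram, and the fact that such a diagram is a cell complex [Aur87] is the classical form of the three-region obstruction. Akopyan and Karasev [AK11, Lemma 3.5] show that hierarchical affine partitions, which include those of LTCs, are limits of partitions represented by linear functions. Daniely, Sabato and Shalev-Shwartz [DSS12, Theorem 3.5] prove a corresponding statement about approximation errors. The idea of refining a partition by a small perturbation of its functions, which we use in section 4, is standard and underlies these results. What we add there is an invariant that gives the exact constant of [BCP95] at once. None of the results just quoted is used in our proofs.

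In section 3 we prove both non-existence theorems, with the definitions of [BCP95], for all continuous functions. The proof uses the fact that these definitions assign boundary points to regions. Since the examples in [BCP95] disregard boundary points, we treat that reading as well. In section 4 we prove the positive result.

## 2 Decision trees and membership functions

We use the notation of [BCP95]. A decision tree $(\mathcal N,\mathcal L,\mathcal D)$ is a finite binary tree with decision nodes $\mathcal N$, root $r\in\mathcal N$ and leaves $\mathcal L$. The set $\mathcal D$ contains a non-constant linear function $d_k:\mathbb R^n\to\mathbb R$ for each $k\in\mathcal N$. Linear functions may have a constant term. The hyperplane $H_k=\{d_k=0\}$ is the *boundary* of node $k$.

At node $k$, a point $x$ is sent left if $d_k(x)>0$ and right if $d_k(x)\le 0$. The *region* $R_\ell$ is the set of all points that arrive at leaf $\ell$. Functions $m_\ell$, $\ell\in\mathcal L$, *represent* the regions if

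$$m_\ell(x)>m_{\ell'}(x)\qquad\text{for all } \ell\ne\ell' \text{ and all } x\in R_\ell. \tag{1}$$

This is condition (1) of [BCP95].

Let $U_\ell$ be the open set of points that arrive at $\ell$ without meeting a value $d_k(x)=0$ on the way. We say that the functions *weakly represent* the regions if (1) holds with $U_\ell$ in place of $R_\ell$.

## 3 Non-existence of membership functions

The following theorem contains Theorems 1 and 2 of [BCP95, §3]. It needs neither a bound on the degree nor non-parallel boundaries.

**Theorem 1** *The regions of a decision tree cannot be represented by continuous functions. In particular, they cannot be represented by linear or quadratic functions.*

**Proof** Take a point $p$ with $d_r(p)=0$. It goes right at the root and arrives at some leaf $\ell$. By (1), $m_\ell$ exceeds the finitely many other functions at $p$, and by continuity it does so near $p$. But arbitrarily near $p$ there are points with $d_r>0$. These go left and arrive at other leaves, contradicting (1). $\square$

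This proof says nothing about weak representations. For those, the two theorems of [BCP95, §3] would be false.

**Example 1** In the plane, let the root test $x$ and let both its children test $y$. There are two non-parallel boundaries, and the sets $U_\ell$ are the four open quadrants. They are weakly represented by the four linear functions $\pm x\pm y$.

The arguments of [BCP95] concern a configuration of three regions that this tree lacks. We say that a tree has a *T-junction* if, on some plane in $\mathbb R^n$ with affine coordinates $(x,y)$, three distinct sets $U_1,U_2,U_3$ contain respectively the parts

$$\{x>0\},\qquad \{x<0,\ y>0\},\qquad \{x<0,\ y<0\}$$

of a neighbourhood of the origin. The junction is *unbounded* if $U_1$ also contains a whole line $x=x_0>0$ of this plane. The configuration of [BCP95], a half-space whose complement is cut by a non-parallel hyperplane, is an unbounded T-junction. One argument handles both degrees.

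**Theorem 2** *A tree with a T-junction has no weak representation by linear functions. If the junction is unbounded, it has none by polynomials of degree at most two.*

**Proof** Restrict the functions to the plane, and let $u$ be $m_1-m_2$ or $m_1-m_3$. Since $u$ changes sign across a segment of the $y$-axis, the polynomial $u(0,y)$ is zero. Hence

$$u=x(ax+by+c).$$

Here $b=0$: in the linear case because of the degree, and in the unbounded case because $u(x_0,y)>0$ for all $y$. So neither $m_1-m_2$ nor $m_1-m_3$ depends on $y$. But their difference has opposite signs at $(-\varepsilon,\varepsilon)$ and $(-\varepsilon,-\varepsilon)$ for small $\varepsilon>0$, a contradiction. $\square$

The rest of this section is a supplement, showing that exceptions such as Example 1 require a coincidence among the boundaries. Call a tree *simple* if no three of its nodes have boundaries containing a common affine subspace of dimension $n-2$.

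**Corollary** *A simple tree with two non-parallel boundaries, and with all $U_\ell$ non-empty, has no weak representation by linear functions.*

**Proof** Let $k$ be a node of least depth whose boundary is not parallel to $H_r$. The points reaching $k$ form a slab or half-space with non-empty interior, bounded by $H_a$ for some ancestor $a$. By simplicity, some point of $H_a\cap H_k$ lies on the boundary of no other node. Near this point, one side of $H_a$ does not reach $k$ and lies in a single region, while the other side is cut into two regions by $H_k$. This is a T-junction. $\square$

For quadratic functions this hypothesis is not enough.

**Example 2** Let the root test $x$, its left child $y-1$, and its right child $y$. This tree is simple and has T-junctions. Give its leaves, from left to right, the functions

$$x\,(2+(y-1)),\qquad x\,(2-(y-1)),\qquad -xy,\qquad xy.$$

Among the four factors multiplying $x$, the largest is $2+|y-1|>|y|$ and the smallest is $-|y|<2-|y-1|$. The largest wins for $x>0$ and the smallest for $x<0$, so this is a weak representation.

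Excluding parallel boundaries removes such exceptions.

**Theorem 3** *A simple tree with at least two decision nodes, no two of which have parallel or equal boundaries, has no weak representation by polynomials of degree at most two.*

**Proof** The hypotheses survive restriction to a generic plane, so let $n=2$. Choose coordinates in which $H_r$ is the line $x=0$ and the side $x>0$ is passed to another decision node. Let $q_\ell$ be the homogeneous part of degree two of $m_\ell$, and put

$$f(y)=\max_\ell m_\ell(0,y),\qquad g(y)=\max_\ell q_\ell(1,y).$$

Taking limits in the membership inequalities, after dividing by $t^2$ in the second case, gives:

(i) if $(t,y)\in U_\ell$ as $t\to0$ from one side, then $f(y)=m_\ell(0,y)$;

(ii) if $(t,ty)\in U_\ell$ as $t\to+\infty$, or as $t\to-\infty$, then $g(y)=q_\ell(1,y)$.

Fix $y_0$. At most one node other than $r$ has its boundary through $(0,y_0)$, and this node is reached from at most one side of $H_r$. On the other side, (i) applies with a single leaf for all $y$ near $y_0$. Likewise at most one node has a boundary of slope $y_0$, and on a side from which it is not reached, (ii) applies with a single leaf for all $y$ near $y_0$. Thus $f$ and $g$ are locally polynomials on $\mathbb R$, and hence are polynomials.

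Now take $t>0$. Every $d_k$ with $k\neq r$ has a non-zero coefficient of $y$. For all large $y$, both (i) and (ii) apply with the leaf $A$ reached when each such $d_k$ has the sign of this coefficient. For all large $-y$, both apply with the leaf $B$ reached when these signs are reversed. The paths to $A$ and $B$ part at the child of the root, so $A\ne B$. Polynomials that agree on a half-line are equal, so for all $y$

$$m_A(0,y)=f(y)=m_B(0,y),\qquad q_A(1,y)=g(y)=q_B(1,y).$$

Hence $m_A-m_B$ is linear and vanishes on $x=0$, so it equals $cx$ for a constant $c$. But it has opposite signs on the non-empty sets $U_A$ and $U_B$, both of which lie in $x>0$. $\square$

**Remark** Theorems 2 and 3 do not extend to degree three. The functions $0$, $-x(1+y+y^2)$ and $-x(1-y+y^2)$ weakly represent the half-plane $x>0$ and the upper and lower quadrants of $x<0$. In particular, degree five, stated in [BCP95, §3] to be necessary, is not needed for this configuration.

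## 4 An approximate mapping by growing the tree

Fix constants $0<e\le E$ and put

$$S_\ell=\{x\in R_\ell:\ e\le|d_k(x)|\le E\ \text{ for all } k\in\mathcal N\}.$$

Let $P_\ell$ be the set of decision nodes on the path to $\ell$. Put $s_{\ell k}=1$ if this path goes left at $k$, and $s_{\ell k}=-1$ if it goes right. Let $\delta(k)$ be the greatest length of a downward path from $k$ to a decision node, and put $\tau(k)=\delta(r)-\delta(k)$. Then $\tau(r)=0$, and $\tau$ increases strictly along every path from the root. The functions of [BCP95, §4] are

$$m_\ell(x)=\sum_{k\in P_\ell}s_{\ell k}\,\rho^{\tau(k)}d_k(x), \tag{2}$$

with $\rho=1/(1+\frac{E}{2e})=2e/(2e+E)$. The next theorem contains the existence theorem and the explicit Corollary of [BCP95, §4], and it also gives a margin.

**Theorem 4** *If $0<\rho\le 2e/(2e+E)$, then the functions (2) satisfy*

$$m_\ell(x)-m_{\ell'}(x)\ge 2e\rho^{\delta(r)}\qquad\text{for all }\ell\ne\ell'\text{ and all } x\in S_\ell.$$

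**Proof** Fix $x\in S_\ell$ and grow the tree from a single leaf with score $0$. In round $i=0,\dots,\delta(r)$, split each node $k$ with $\tau(k)=i$. Its left and right children inherit its score, plus and minus $\rho^id_k(x)$ respectively. The final scores are the values (2). We claim that after round $i$ the leaf containing $x$ leads every other leaf by at least $2e\rho^i$.

If the leaf containing $x$ is split, then $x$ goes to the child whose score rises, and this child leads its sibling by $2\rho^i|d_k(x)|\ge2e\rho^i$. This settles round $0$, and the new sibling in any later round. Since the score of the leaf containing $x$ never falls, and no score rises by more than $E\rho^i$ in round $i$, the lead over each remaining leaf is by induction at least

$$2e\rho^{i-1}-E\rho^i\ \ge\ 2e\rho^i. \qquad\square$$

**Discussion** No larger $\rho$ works for all trees. Let the left child of the root be a leaf, and let its right child begin a chain of $h$ decision nodes, each the left child of the previous one. Choose the decision functions so that $d_r(0)=e$ and $d_k(0)=E$ along the chain. At the origin, the correct leaf leads the leftmost leaf of the chain by $2e-E(\rho+\dots+\rho^h)$. For $\rho=2e/(2e+E)$ this equals $2e\rho^h$, so the margin is attained. For any larger $\rho$ it is negative when $h$ is large.

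The proof also covers a finite data set $V$ that avoids the boundaries. Let $M\ge1$ satisfy $|d_j(x)|\le M|d_a(x)|$ whenever $x\in V$ and $j$ is a descendant of $a$. For a fixed $x$ and a fixed rival leaf, the proof uses the lower bound $e$ only at the node $a$ where the two paths part, and the upper bound $E$ only below $a$. We may therefore take $e=|d_a(x)|$ and $E=Me$. So every positive $\rho\le2/(2+M)$ works on $V$. This includes the value $2/(3M)$ of [BCP95, §4, Theorem 3], with the ratios defining $M$ taken in this direction.

## 5 Conclusions and further research

With the definitions of [BCP95], the linear and quadratic non-existence theorems both follow from continuity at one boundary point. The approximation theorem, with its explicit and optimal parameter, follows from the inequality $2e-E\rho\ge2e\rho$, applied once in each round. Neither algebraic geometry nor the solution of a recurrence is needed.

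If ties are allowed on boundaries, non-parallel boundaries alone are not an obstruction. Theorem 2 covers the configuration treated in [BCP95], and its Corollary and Theorem 3 cover trees in general position. We have not characterised the exceptional trees that admit a weak linear or quadratic representation.
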